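\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\CI}{\widehat{\mathrm{CI}}_{n,\alpha}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\title{A short proof of validity and width\\ for a nested confidence interval of mode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main result of Paul and Kuchibhotla (2025) is a confidence interval for the mode of a unimodal distribution that is valid at every sample size and shrinks at a nearly optimal rate without knowledge of the regularity $\beta$ of the density. We give a short, self-contained proof in which validity and width both follow from one inequality between the lengths and the masses of two intervals. The algorithm as printed discards two regions that can contain the mode, and we show by an example that this breaks both guarantees. We therefore prove the result with these regions retained. No hypothesis is added and no threshold is changed, and the logarithmic factor in the width improves from $(\log n)^{1/\beta}$ to $(\log n)^{1/(1+2\beta)}$.
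\end{abstract}

\section{Introduction and Motivation}
\label{sec:intro}

A distribution function $F$ on $\RR$ is unimodal with mode $\theta_0$ when it is convex to the left of $\theta_0$ and concave to the right. It may have an atom at $\theta_0$. Elsewhere it has a density $f$, which we always take to be non-decreasing on $(-\infty,\theta_0)$ and non-increasing on $(\theta_0,\infty)$. Given independent observations $X_1,\dots,X_n$ from $F$, a classical way to locate $\theta_0$ is to look for closely spaced order statistics \citep{venter1967}. \citet{sager1975} obtained the rate $n^{-1/(1+2\beta)}(\log n)^{1/\beta}$ for such an estimator, tuned using $\beta$, when the density falls away from its mode like a power with exponent $\beta$. The minimax rate for power-like peaks is $n^{-1/(1+2\beta)}$ \citep{arias2022}.

Unimodality alone also permits interval estimation. \citet{edelman1990} gave an interval based on one observation, and \citet{lanke1974} obtained one by slightly enlarging the range of the sample. These do not shrink to a point. Local information comes from combining shape restrictions with distribution-free bounds for order statistics, as in the confidence envelopes of \citet{hengartner1995} and \citet{dumbgen1998}. The multiscale test of \citet{dumbgen2008} finds regions of increase and decrease at a guaranteed level, and locates a mode with non-zero second derivative to within $O_P((\log n/n)^{1/5})$. Its power analysis rests on a limit theorem for the multiscale statistic and on a lower bound for the slope of $f$, neither of which is needed here. Related work treats log-concave densities \citep{doss2019} and sequential inference for modes on the integers \citep{wang2026}.

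The subject of this note is the nested interval (M1) of \citet{paul2025}, which is built from Lanke's interval and the dyadic blocks of \citet{walther2022}. Their main result has two parts. Their Theorem~1 asserts coverage for every $n$ and every unimodal $F$, and their Theorem~2 asserts that the width attains Sager's rate adaptively. Their proof of the second part passes to the level $\alpha=1/n$, imports an almost sure lemma from \citet{sager1975} and quantile estimates from \citet{hengartner1995}, and argues by contradiction along subsequences in a three-case analysis.

We replace all of this by a second use of the inequality that gives coverage. Write $|I|$ for the length of an interval and $F(I)$ for its mass. If two bounded intervals $I,I'$ contain no atom of $F$, and $f(x)\ge\kappa f(y)$ for all $x\in I$ and $y\in I'$, then integration over $I\times I'$ gives
\begin{equation}
\label{eq:key}
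\kappa\,|I|\,F(I')\le |I'|\,F(I).
\end{equation}
The case $\kappa=1$ proves coverage, including Lanke's inequality. A value of $\kappa$ slightly above $1$ bounds the width.

\subsection{Contributions and Organization}

The construction is due to \citet{paul2025}, and its calibration to \citet{walther2022}. The idea of comparing a spacing at the mode with one further away goes back to \citet{venter1967} and \citet{sager1975}. This note adds the following.
\begin{enumerate}
\item We derive both parts of the main result from \eqref{eq:key}. The only outside tools are standard facts on uniform order statistics, the law of large numbers, and Chernoff's binomial bound. The coverage proof keeps the union bound of the original. Most of the saving is in the width proof, which compares two blocks at a single scale and gives a sharper rate.
\item We show that both parts are false for the algorithm exactly as printed. Our proofs concern that algorithm with two corrections, and one example shows that each correction is needed.
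\end{enumerate}
We do not treat the other procedures of \citet{paul2025}.

\paragraph{Organization}
Section~\ref{sec:methods} states the algorithm, the two theorems and the counterexample. Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendix.

\section{Methods}
\label{sec:methods}

Fix $\alpha\in(0,1)$ and let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics. We use the constants of \citet{paul2025}. For $n\ge2$ put
\[
s_n=\lceil\log_2\log n\rceil,\qquad
B_{\max}=\lfloor\log_2(n/8)\rfloor-s_n,\qquad
t_n=\sum_{B=0}^{B_{\max}}\frac1{B+2},
\]
and for each \emph{level} $B=0,\dots,B_{\max}$ put
\[
m_B=2^{B+s_n},\qquad
n_B=\Big\lfloor\frac{n-1}{m_B}\Big\rfloor,\qquad
p_B=\frac{\alpha}{4(B+2)n_Bt_n}.
\]
Let $c_B$ and $d_B$ be the $p_B$ and $1-p_B$ quantiles of $\mathrm{Beta}(m_B,n+1-m_B)$, and let $h_B=d_B/c_B$. The \emph{blocks} of level $B$ are
\[
I_{Bi}=[X_{(1+(i-1)m_B)},\,X_{(1+im_B)}],\qquad i=1,\dots,n_B.
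\]
For $B\ge1$, each is the union of two blocks of level $B-1$. Lanke's interval, which we take to be closed, is
\[
L=\big[X_{(1)}-\lambda(X_{(n)}-X_{(1)}),\;X_{(n)}+\lambda(X_{(n)}-X_{(1)})\big],
\qquad \lambda=(\alpha/2)^{-1/(n-1)}-1.
\]
If $B_{\max}<0$ there are no levels. If $n=1$ there are no levels and $L=\RR$.

\subsection{A nested confidence interval of mode using order statistics}
\label{subsec:nested}

Blocks of the same level have nearly equal mass, so a block much longer than another has lower average density. Algorithm~\ref{alg:main} discards everything beyond such a block. Its two differences from the printed version of (M1) are explained in Section~\ref{subsec:repair}.

\begin{algorithm}[ht]
\caption{The interval (M1) of Paul and Kuchibhotla, corrected}
\label{alg:main}
\KwIn{Observations $X_1,\dots,X_n$ and $\alpha\in(0,1)$}
\KwOut{An interval $\CI$}
Set $J=\RR$.\\
\For{$B=B_{\max}$ down to $0$}{
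Let $S$ be the shortest level-$B$ block contained in $J$, taking the first in case of ties. Call a level-$B$ block \emph{long} if its length exceeds $h_B|S|$.\\
For each long block $[u,v]$, delete $(v,\infty)$ from $J$ if the block is to the right of $S$, and delete $(-\infty,u)$ if it is to the left.\\
}
Return $\CI=J\cap L$.
\end{algorithm}

The block $S$ survives the deletions at its own level, so the next level always has a block to choose.

\begin{theorem}
\label{thm:valid}
Let $X_1,\dots,X_n$ be independent observations from a unimodal distribution $F$ with mode $\theta_0$, possibly with an atom there. For every $n\ge1$ and $\alpha\in(0,1)$, the output of Algorithm~\ref{alg:main} satisfies
\[
\PP_F(\theta_0\in\CI)\ge1-\alpha .
\]
\end{theorem}

The reason is that a deletion can remove the mode only if a long block lies between the mode and $S$. The density on that block is then at least the density on $S$, and \eqref{eq:key} prevents the block from being long unless one of the two masses is atypical. The proof is in Appendix~\ref{app:valid}.

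For the width we use Sager's condition in the following form: there are $R>1$ and $\rho,\beta>0$ such that
\begin{equation}
\label{eq:sager}
\inf_{|x-\theta_0|\le\delta}f(x)\;\ge\;(1+\rho\delta^\beta)\sup_{|x-\theta_0|\ge R\delta}f(x)
\qquad\text{for all small }\delta>0 .
\end{equation}
Theorem~2 of \citet{paul2025} assumes this inequality with the supremum taken over $[c,\theta_0-R_1\delta]\cup[\theta_0+R_2\delta,d]$, for some interval $[c,d]$ and some $R_1,R_2>1$. Since $f$ is monotone on each side of $\theta_0$, their assumption implies \eqref{eq:sager} with $R=\max\{R_1,R_2\}$. We do not need their additional separation assumption on $[c,d]$.

\begin{theorem}
\label{thm:width}
In the setting of Theorem~\ref{thm:valid}, let $F$ be absolutely continuous with a density satisfying \eqref{eq:sager}. There is a constant $C$ such that, for every $\alpha\in(0,1)$,
\[
\PP_F\Big(|\theta-\theta_0|\le C(\log n/n)^{1/(1+2\beta)}\ \text{ for all }\theta\in\CI\Big)\to1
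\quad\text{as }n\to\infty .
\]
In particular, $n^{1/(1+2\beta)}(\log n)^{-1/\beta}\,\mathrm{Width}(\CI)\to0$ in probability.
\end{theorem}

The last sentence is the conclusion of Theorem~2 of \citet{paul2025}, and it follows from the first because $1/(1+2\beta)<1/\beta$. For the proof we choose a level whose blocks near the mode have length at most $\delta$. By \eqref{eq:key} and \eqref{eq:sager}, a block at distance $R\delta$ is long as soon as $1+\rho\delta^\beta>h_B^2$.

This argument needs the mode to survive until the chosen level with probability tending to one, although $\alpha$ is fixed. The harmonic weights in $p_B$ already ensure this: all levels with blocks of polynomial size together receive a vanishing share of $\alpha$. Hence no comparison between different confidence levels is required. The proof is in Appendix~\ref{app:width}.

\begin{remark}
Coverage does not depend on how $S$ is chosen, and the width proof only uses that $S$ is no longer than the block containing $\theta_0$. Both theorems therefore also hold when $S$ is the shortest of all level-$B$ blocks, in which case the levels can be processed in any order.
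\end{remark}

\subsection{Necessity of the two corrections}
\label{subsec:repair}

The printed algorithm chooses $S$ and defines long blocks as above. It keeps only the maximal run of consecutive blocks around $S$ that are not long, and passes to the next level inside this run. At the end it attaches the part of $L$ below $X_{(1)}$ if $I_{01}$ survives, and the part above $X_{(n)}$ if $I_{0n_0}$ survives. Apart from the conventions for small $n$ and the endpoints of $L$, Algorithm~\ref{alg:main} differs in two ways.
\begin{enumerate}
\item[(a)] \emph{The long block that ends a run is kept.} The printed coverage proof asserts that, of two adjacent intervals, the one with lower average density can be discarded. However, that interval may hold a narrow peak followed by a thin tail. Only the region beyond it is ruled out.
\item[(b)] \emph{Nothing is deleted on a side with no long block.} When $m_B$ does not divide $n-1$, the blocks stop short of $X_{(n)}$. The printed algorithm loses the remainder without testing it, and at the top level this can be about an eighth of the sample.
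\end{enumerate}
Write $\CI^{\mathrm{pr}}$ for the printed output, and consider the density
\begin{equation}
\label{eq:example}
f(x)=
\begin{cases}
0, & x<-27-\log2,\\
1/30, & -27-\log2\le x\le-\log2,\\
e^{-|x|}/15, & x>-\log2 .
\end{cases}
\end{equation}
It has a unique mode at $0$, and its flat part has mass $9/10$. For small $\delta$ we have $f(\pm\delta)/f(\pm2\delta)=e^\delta\ge1+\delta$. Thus it meets the hypotheses of both printed theorems, with $[c,d]=[-1,1]$, $R_1=R_2=2$ and $\rho=\beta=1$.

\begin{proposition}
\label{prop:counter}
For the density \eqref{eq:example} and any $\alpha\in(0,1)$, along each of the sequences $n=2^k+1$ and $n=2^k$,
\[
\PP\big(0\in\CI^{\mathrm{pr}}\big)\to0
\qquad\text{and}\qquad
\liminf_{k\to\infty}\PP\big(\mathrm{Width}(\CI^{\mathrm{pr}})>26\big)\ge1-\alpha/2 .
\]
\end{proposition}

Along the first sequence the mode is lost for want of (a), and along the second for want of (b). The proof is in Appendix~\ref{app:counter}.

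\begin{remark}
We read the printed nesting step as its accompanying proofs do: the candidates at level $B$ are the blocks contained in the run kept at level $B+1$. No other reading of that step restores coverage. For $n=1024$ the level-$0$ blocks end at $X_{(1017)}$, so the printed output never meets $(X_{(1017)},X_{(1024)})$. For a triangular density with mass $1/256$ to the right of its mode, this gap contains the mode with probability $\PP\{1\le\mathrm{Bin}(1024,1/256)\le7\}>0.9$.
\end{remark}

\section{Conclusions and Future Directions}
\label{sec:conclusion}

Once the two discarded regions are retained, the interval of \citet{paul2025} has both properties claimed for it. The two come from the same comparison: where the density is no smaller than on $S$, a block is not long, and where it is sufficiently smaller than at the mode, a block is long. The logarithm in Theorem~\ref{thm:width} arises from controlling all blocks of a level simultaneously. We do not claim that it is necessary, and a calibration adapted to the mode alone might reduce it.

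\begin{thebibliography}{99}

\bibitem[Arias-Castro et al.(2022)]{arias2022}
E.~Arias-Castro, W.~Qiao and L.~Zheng.
Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity.
\emph{Electronic Journal of Statistics}, 16, 2022. arXiv:2104.07870.

\bibitem[Doss and Wellner(2019)]{doss2019}
C.~R. Doss and J.~A. Wellner.
Inference for the mode of a log-concave density.
\emph{Annals of Statistics}, 47, 2019. arXiv:1611.10348.

\bibitem[D\"umbgen(1998)]{dumbgen1998}
L.~D\"umbgen.
New goodness-of-fit tests and their application to nonparametric confidence sets.
\emph{Annals of Statistics}, 26:288--314, 1998.

\bibitem[D\"umbgen and Walther(2008)]{dumbgen2008}
L.~D\"umbgen and G.~Walther.
Multiscale inference about a density.
\emph{Annals of Statistics}, 36:1758--1785, 2008.

\bibitem[Edelman(1990)]{edelman1990}
D.~Edelman.
A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1.
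\emph{The American Statistician}, 44:285--287, 1990.

\bibitem[Hengartner and Stark(1995)]{hengartner1995}
N.~W. Hengartner and P.~B. Stark.
Finite-sample confidence envelopes for shape-restricted densities.
\emph{Annals of Statistics}, 23:525--550, 1995.

\bibitem[Lanke(1974)]{lanke1974}
J.~Lanke.
Interval estimation of a median.
\emph{Scandinavian Journal of Statistics}, 1:28--32, 1974.

\bibitem[Mitzenmacher and Upfal(2005)]{mitzenmacher2005}
M.~Mitzenmacher and E.~Upfal.
\emph{Probability and Computing}. Cambridge University Press, 2005.

\bibitem[Paul and Kuchibhotla(2025)]{paul2025}
M.~Paul and A.~K. Kuchibhotla.
Finite sample valid confidence sets of mode.
arXiv:2503.23711, 2025.

\bibitem[Sager(1975)]{sager1975}
T.~W. Sager.
Consistency in nonparametric estimation of the mode.
\emph{Annals of Statistics}, 3:698--706, 1975.

\bibitem[Venter(1967)]{venter1967}
J.~H. Venter.
On estimation of the mode.
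\emph{Annals of Mathematical Statistics}, 38:1446--1455, 1967.

\bibitem[Walther et al.(2022)]{walther2022}
G.~Walther, A.~Ali, X.~Shen and S.~Boyd.
Confidence bands for a log-concave density.
\emph{Journal of Computational and Graphical Statistics}, 31, 2022. arXiv:2011.03668.

\bibitem[Wang and Ramdas(2026)]{wang2026}
H.~Wang and A.~Ramdas.
E-values and sequential power-one tests for monotonicity and unimodality.
arXiv:2604.20612, 2026.

\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Appendix
\end{center}

\section{Proof of Theorem~\ref{thm:valid}}
\label{app:valid}

Write $X_i=F^{-1}(U_i)$ with $U_i$ independent and uniform on $(0,1)$. Then $F(X_{(j)})=U_{(j)}$ whenever $X_{(j)}$ is not an atom. Let $E_B$ be the event that the $n_B$ spacings $U_{(1+im_B)}-U_{(1+(i-1)m_B)}$ all lie in $[c_B,d_B]$. Each spacing is distributed as $U_{(m_B)}\sim\mathrm{Beta}(m_B,n+1-m_B)$, so
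\begin{equation}
\label{eq:union}
\PP(E_B^c)\le2n_Bp_B=\frac{\alpha}{2(B+2)t_n}.
\end{equation}
On $E_B$, every level-$B$ block without an atom has mass in $[c_B,d_B]$. For two such blocks $I,I'$, inequality \eqref{eq:key} gives
\begin{equation}
\label{eq:compare}
f(x)\ge\kappa f(y)\ \text{ for all }x\in I,\ y\in I'
\quad\Longrightarrow\quad
\kappa|I|\le h_B|I'| .
\end{equation}

\emph{On $E_B$, no half-line deleted at level $B$ contains $\theta_0$.} Otherwise, a long block $I$ and the block $S$ lie strictly on the same side of $\theta_0$, with $I$ the nearer. Neither contains an atom, and $f$ is monotone on that side. Then \eqref{eq:compare} with $\kappa=1$ gives $|I|\le h_B|S|$, a contradiction. Summing \eqref{eq:union} over the levels, we see that the final $J$ misses $\theta_0$ with probability at most $\alpha/2$.

It remains to prove Lanke's inequality $\PP(\theta_0\notin L)\le\alpha/2$ for $n\ge2$. A miss requires one of the disjoint events $\{X_{(1)}>\theta_0\}$ and $\{X_{(n)}<\theta_0\}$. By reflection, it suffices to bound the conditional probability of a miss by $\alpha/2$ given the first event, when that event has positive probability. Conditionally, the variables
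\[
V_i=\frac{F(X_i)-F(\theta_0)}{1-F(\theta_0)}
\]
are independent and uniform. Applying \eqref{eq:key} with $\kappa=1$ to $I=(\theta_0,X_{(1)}]$ and $I'=[X_{(1)},X_{(n)}]$ shows that, almost surely, a miss implies
\[
\lambda<\frac{X_{(1)}-\theta_0}{X_{(n)}-X_{(1)}}\le\frac{V_{(1)}}{V_{(n)}-V_{(1)}},
\qquad\text{and hence}\qquad
V_{(1)}>\frac{\lambda}{1+\lambda}V_{(n)} .
\]
Given $V_{(n)}$, the other $n-1$ values form an independent uniform sample from $(0,V_{(n)})$. The last event therefore has probability $(1+\lambda)^{-(n-1)}=\alpha/2$. \qed

\section{Proof of Theorem~\ref{thm:width}}
\label{app:width}

\paragraph{The thresholds.}
Chernoff's bound \citep[Theorems 4.4 and 4.5]{mitzenmacher2005} says that for a binomial variable $Y$ with mean $\mu$ and for $0<\varepsilon<1$, each of $\PP\{Y\ge(1+\varepsilon)\mu\}$ and $\PP\{Y\le(1-\varepsilon)\mu\}$ is at most $e^{-\varepsilon^2\mu/3}$. Consider a level with
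\[
\varepsilon:=\sqrt{12\log n/m_B}<1/2,
\]
and put $q_\pm=m_B/((1\pm\varepsilon)n)$. We have $\PP(U_{(m_B)}\le q)=\PP\{\mathrm{Bin}(n,q)\ge m_B\}$ and $nq_\pm\ge m_B/2$. Thus $\PP(U_{(m_B)}\le q_+)$ and $\PP(U_{(m_B)}>q_-)$ are both at most $e^{-\varepsilon^2m_B/6}=n^{-2}$. For large $n$ this is below $p_B$, since $1/p_B=O(n\log^2n)$ uniformly in $B$. Hence $c_B\ge q_+$ and $d_B\le q_-$, which gives
\begin{equation}
\label{eq:quantile}
d_B<\frac{2m_B}{n},\qquad h_B\le\frac{1+\varepsilon}{1-\varepsilon}.
\end{equation}

\paragraph{The choice of level.}
Translate so that $\theta_0=0$. The supremum in \eqref{eq:sager} is positive for small $\delta$, because $f$ integrates to one. So there are $a,\eta>0$ with $f\ge a$ on $[-2\eta,2\eta]$. From now on $n$ is large. Put
\[
\delta=\Big(\frac{1200\log n}{a\rho^2n}\Big)^{1/(1+2\beta)}
\qquad\text{and choose $B$ with}\qquad
\frac{an\delta}{4}<m_B\le\frac{an\delta}{2}.
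\]
Such a level exists because the block sizes double from $m_0<2\log n$ up to $m_{B_{\max}}>n/16$. At this level $\varepsilon^2<48\log n/(an\delta)=(\rho\delta^\beta/5)^2\to0$, so \eqref{eq:quantile} yields
\begin{equation}
\label{eq:level}
d_B<a\delta,\qquad h_B^2\le1+5\varepsilon<1+\rho\delta^\beta .
\end{equation}

Let $G$ be the event that $E_B,\dots,E_{B_{\max}}$ all hold, the level-$B$ blocks cover $[-\eta,\eta]$, and no observation equals $0$. Both $B$ and $B_{\max}$ are of exact order $\log n$, and $t_n\to\infty$. By \eqref{eq:union},
\[
\sum_{B'=B}^{B_{\max}}\PP(E_{B'}^c)\le\frac{B_{\max}+1}{(B+2)\,t_n}\to0 .
\]
The blocks cover $[X_{(1)},X_{(n-m_B)}]$. This contains $[-\eta,\eta]$ with probability tending to one by the law of large numbers, since $m_B=o(n)$ and each of $[-2\eta,-\eta]$ and $[\eta,2\eta]$ has positive mass. Thus $\PP(G)\to1$.

\paragraph{The comparison.}
Work on $G$. An open subinterval of $[-\eta,\eta]$ of length $\delta$ has mass at least $a\delta>d_B$. It cannot fit inside a level-$B$ block, so it contains an endpoint of one. Consequently the level-$B$ block $I$ containing $0$ lies in $[-\delta,\delta]$, and some level-$B$ block $I'$ lies in $[R\delta,(R+2)\delta]$.

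By Appendix~\ref{app:valid}, no half-line deleted at a level $B'\ge B$ contains $0$. When level $B$ begins, $J$ is therefore a closed interval containing $0$, and its finite endpoints are endpoints of level-$B$ blocks. Hence $I\subset J$ and $|S|\le|I|$. Now \eqref{eq:sager}, \eqref{eq:compare} and \eqref{eq:level} give
\[
h_B|I'|\ \ge\ (1+\rho\delta^\beta)|I|\ >\ h_B^2|I|\ \ge\ h_B^2|S| .
\]
So $I'$ is long. The half-line it deletes does not contain $0$, and is therefore the one to its right. The same argument applies to a block in $[-(R+2)\delta,-R\delta]$. Later steps only shrink $J$, so on $G$ we have $\CI\subset[-(R+2)\delta,(R+2)\delta]$. This is the claim, with $C=(R+2)\big(1200/(a\rho^2)\big)^{1/(1+2\beta)}$. \qed

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

For both sequences the top level has block size $m=2^{k-3}$. Let $T=[X_{(1)},X_{(1+7m)}]$ be the union of its first seven blocks. The endpoints of $T$ converge in probability to the left end of the support and to the $7/8$ quantile. Since $7/8<9/10$ and $30\cdot7/8>26$, with probability tending to one $T$ lies in the flat part of \eqref{eq:example} and $|T|>26$.

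If $n=2^k$, there is no other top-level block. If $n=2^k+1$, there is exactly one more, $[X_{(1+7m)},X_{(n)}]$. Its length tends to infinity in probability, while $|T|$ stays bounded and $h_{B_{\max}}\to1$ by \eqref{eq:quantile}. With probability tending to one it is long, and the printed algorithm discards it.

In either case, outside an event of vanishing probability, all retained blocks lie in $T$, and $I_{0n_0}$ is not among them. Then $\CI^{\mathrm{pr}}\subset(-\infty,-\log2]$, which excludes the mode. Suppose in addition that all the events $E_B$ hold; by \eqref{eq:union} this excludes further probability at most $\alpha/2$. Since $f$ is constant on $T$, \eqref{eq:compare} with $\kappa=1$ shows that no block in $T$ is ever long. Hence $T\subset\CI^{\mathrm{pr}}$, and the width exceeds $26$. \qed

\end{document}
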